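# How Many Blocks Can Be Recovered from the Marginals of a Latent Block Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Largest Gaps* algorithm clusters the rows and columns of a binary $n\times d$ matrix from its row and column sums. Its known guarantees cover at most about $\sqrt{d/(8\log n)}$ row classes. We determine how far this number can be raised when the parameter of the latent block model is as favourable as possible. Suppose that there are $g\to\infty$ row classes and $m\le g$ column classes. Up to absolute constants, some parameter allows exact recovery from the marginals if and only if
$$g\log g\lesssim n,\qquad m\log m\lesssim d,\qquad g=o(d),\qquad g\lesssim 2^m+\sqrt{2^m d/\log g}.$$
The lower bound holds for every procedure based on the marginals, even one that knows the parameter, and *Largest Gaps* attains it on an explicit configuration. For fixed column proportions, equal row proportions and $\log n=o(d)$, we also find the exact constant for the recovery of the rows.

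**Keywords:** Latent Block Model · Largest Gaps algorithm · Lower bounds · Subset sums

## 1 Introduction

Co-clustering summarises a data matrix by a partition of its rows and a partition of its columns. In the Latent Block Model (LBM) of Govaert and Nadif [8], both partitions are random and the distribution of a cell depends only on its block. The model is usually fitted by iterative algorithms, whose cost grows with the number of blocks.

A much cheaper approach keeps only the marginals, that is, the row and column sums. For graphs it goes back to Snijders and Nowicki [11]. Channarond, Daudin and Robin [2] developed it into the *Largest Gaps* (LG) algorithm, with guarantees for $O(\sqrt{n/\log n})$ classes on $n$ nodes. Brault and Channarond [1] adapted LG to the LBM. Their assumptions force the number $g$ of row classes to satisfy
$$g\le 1+\sqrt{d/(8\log n)},\tag{1}$$
whatever the number $m$ of column classes. They also suggest a staircase as a favourable arrangement of a given number of non-zero cells.

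These works give sufficient conditions for one algorithm. The joint law of the marginals is well understood for homogeneous matrices [10], and identifiability and recovery from aggregated counts have been studied recently [5, 12]. To our knowledge, the largest number of classes that the marginals can separate has not been determined.

In this article, we find this number up to absolute constants. The bound (1) turns out to be far from the limit: each additional column class multiplies the attainable number of row classes by about $\sqrt2$, until classes become empty or row sums become tied. We first build a configuration on which LG achieves this (Section 3) and state the conditions on the dimensions (Section 4). We then show that no parameter and no procedure based on the marginals can do better (Section 5). The same section gives the exact constant when the column proportions are fixed and the row proportions are equal. It also shows that the staircase is not the sparsest way to obtain $g$ row classes. The scope of the results is discussed in Section 6, and the proofs are in the appendices.

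## 2 Notations and model

The parameter is $\theta=(\boldsymbol\pi,\boldsymbol\rho,\boldsymbol\alpha)$ with $\boldsymbol\alpha\in[0,1]^{g\times m}$. The row labels $z_1,\dots,z_n$ have law $\boldsymbol\pi$, the column labels $w_1,\dots,w_d$ have law $\boldsymbol\rho$, and all are independent. Given the labels, the cells $X_{ij}$ are independent Bernoulli variables with parameters $\alpha_{z_iw_j}$. The class sizes are denoted by $n_k$ and $d_\ell$, and
$$R_i=\sum_jX_{ij},\qquad T_j=\sum_iX_{ij},\qquad \tau_k=\sum_\ell\rho_\ell\alpha_{k\ell},\qquad \xi_\ell=\sum_k\pi_k\alpha_{k\ell}.$$
Assumption (I) of [1] requires positive proportions, distinct $\tau_k$ and distinct $\xi_\ell$.

A *marginal procedure* is any function of $(R,T)$. It may depend on $\theta$. It *recovers the rows* if no row class is empty and it returns the partition induced by $z$. Recovery of the columns is defined in the same way.

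LG is a marginal procedure. It sorts the values $R_i/d$ and cuts at every gap larger than a threshold $S_g$, and it treats the values $T_j/n$ likewise with a threshold $S_m$. The estimator $\widehat\theta$ of [1] then consists of the class frequencies and the block averages. We call LG *consistent* if it recovers rows and columns with probability tending to one and, after relabelling, $\|\widehat\theta-\theta\|_\infty\to0$ in probability.

Given $w$, the sum of a row of class $k$ has a Poisson binomial law $P_k$, that is, the law of a sum of independent Bernoulli variables. Its mean and variance are
$$\mu_k=\sum_\ell d_\ell\alpha_{k\ell},\qquad V_k=\sum_\ell d_\ell\alpha_{k\ell}(1-\alpha_{k\ell}).$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 A configuration with many blocks

### 3.1 Main ideas

The fluctuations of the sizes $d_\ell$ are shared by all rows, so only $V_k$ spreads a class out. If row $k$ of $\boldsymbol\alpha$ has entries in $\{0,1\}$, then $V_k=0$ and $\mu_k$ is a subset sum of the $d_\ell$.

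It is classical that subset sums are distinct when each term exceeds the sum of the previous ones. Our terms are random, so some slack is needed. We take $d_\ell$ of order $2^\ell L$, with a slack of order $(3/2)^\ell L$. Since $\sqrt2<3/2<2$, this slack dominates the fluctuations and costs only a constant factor in the number of columns. It is then enough that $L\to\infty$, however slowly.

Fractional entries are placed only in the smallest column class, where they create the least variance. They add about $\sqrt{L/\log g}$ distinguishable levels for each subset sum. With $L\approx d/2^m$, this gives about $\sqrt{2^md/\log g}$ row classes.

### 3.2 Construction

Let $g\ge m$. Choose integers $1\le b\le m$ and $q\ge1$ with $(q+1)2^{b-1}\ge3g$, and a number $0<\pi_0\le1/(8g)$. Choose also $L>0$. We require that either $b<m$ and $2^{b+1}L\le d/2$, or $b=m=1$ and $L=d$.

**Column proportions.** For $\ell\le b$, set
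$$d\rho_\ell=\sum_{j<\ell}d\rho_j+L(3/2)^{\ell-1}.$$
Then $\sum_{j\le\ell}d\rho_j=2L\,(2^\ell-(3/2)^\ell)\le2^{\ell+1}L$. The classes $b+1,\dots,m$ share the remaining mass equally.

**Block probabilities.** The *step* $\mathbf u_s\in\{0,1\}^m$ consists of $s$ ones followed by zeros. Let
$$\mathcal V=\{0,1/q,\dots,1\}\times\{0,1\}^{b-1}\times\{0\}^{m-b}.$$
The rows of $\boldsymbol\alpha$ are $\mathbf u_1,\dots,\mathbf u_m$ and $g-m$ other elements of $\mathcal V$, called *ordinary*. With at most one exception, the ordinary elements are chosen in pairs $\{\mathbf v,\mathbf u_b-\mathbf v\}$. This is possible because the two-element pairs containing no step cover at least $3g-2b-1\ge g-m$ elements.

**Row proportions.** Every class has proportion $\pi_0$, except $\mathbf u_1,\dots,\mathbf u_b$. These share the rest equally, so each has proportion at least $7/(8b)$.

## 4 Assumptions on the dimensions

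Consider a sequence of dimensions $(n,d,g,m)$ whose number of blocks tends to infinity. After transposition, we may suppose that $g\ge m$ and $g\to\infty$.

**Assumptions (S), with constant $K$.** We have (S.2) below, and (S.1) and (S.3) hold from some point of the sequence on:
$$g\log g\le Kn\quad\text{and}\quad m\log m\le Kd,\tag{S.1}$$
$$g/d\longrightarrow0,\tag{S.2}$$
$$g\le K\left(2^m+\sqrt{2^md/\log g}\right).\tag{S.3}$$

Each condition corresponds to one obstruction. The first is the coupon collector condition against empty classes. The second excludes ties between row sums of different classes; counting the possible sums would only give $g\le d+1$. The third prevents the laws $P_k$ from overlapping.

## 5 Consistency and lower bounds

### 5.1 A non-asymptotic lower bound

**Theorem 1 (Error probability).** *Let $g\ge10$.*

1. *Let $n,d,m,\theta$ be arbitrary, and suppose that $d\tau_k\le D$ for at least half of the row classes. Every marginal procedure fails to recover the rows with probability at least $ce^{-CD/g}$. One may always take $D=d$.*
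2. *For every $d$, there is a parameter with $m=\lceil\log_2(3g)\rceil+1$ and $\boldsymbol\alpha\in\{0,1\}^{g\times m}$ such that, with $S_g=1/(2d)$ and $S_m=1/(2n)$,*
$$\limsup_{n\to\infty}\ \mathbb P(\text{LG does not recover both partitions})\le Ce^{-cd/g}.$$

Appendix A contains the proof. The best error probability is thus exponential in $d/g$, and it does not carry the factor $g$ that a union bound over the classes would produce.

### 5.2 The largest number of blocks

**Theorem 2 (Number of blocks).** *Let $g\ge m$ and $g\to\infty$.*

1. *If (S) holds with $K=1/1400$, there are parameters with $g\times m$ blocks satisfying (I), and thresholds, for which LG is consistent.*
2. *Suppose that, for some parameters with $g\times m$ blocks, some marginal procedure recovers rows and columns with probability tending to one. Then (S) holds with an absolute constant $K$.*

The proof is in Appendix B. For example, if $n=d$ and $m\le cn/\log n$, the largest number of row classes has order
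$$\min\left(\sqrt{2^mn/\log n},\ n/\log n\right).$$
So about $\log_2n$ column classes suffice to reach the square of the order in (1).

The same results determine how many non-zero cells are needed. By a *staircase* we mean a parameter with $m=g-1$ and $\alpha_{k\ell}\ge1/2$ for $\ell<k$, with arbitrary proportions. The simulation design of [1] is of this form.

**Corollary 1 (Sparse case).** *Let $g\to\infty$, and let $\mathcal N$ be the expected number of non-zero cells.*

1. *If a marginal procedure recovers the rows with probability tending to one, then $\mathcal N/(g^2\log g)\to\infty$.*
2. *For every sequence $\omega\to\infty$, there are $n,d,m,\theta$ and thresholds such that LG is consistent and eventually $\mathcal N\le\omega g^2\log g$.*
3. *If both partitions of a staircase are recovered with probability tending to one, then eventually $\mathcal N\ge cg^2\log^2g$.*

The proof is in Appendix D.

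*Remark 1.* Theorem 3 of [1] controls the class sizes only through $n\pi_{\min}\to\infty$ and $d\rho_{\min}\to\infty$, and a condition such as (S.1) has to be added to it. Take $m=2$, equal proportions, $\alpha_{k\cdot}=(k/g,0)$, $n=\lceil g\sqrt{\log g}\rceil$, $d=g^3$, $S_g=1/(8g)$ and $S_m=n^{-1/4}$. All the assumptions of that theorem hold, yet by (3) below some class is empty with probability tending to one. Our proofs use no result of [1].

### 5.3 The exact constant for fixed column proportions

For $\tau\in[0,1]$, define
$$\phi(\tau)=\min\Big\{\sum_\ell\rho_\ell a_\ell(1-a_\ell):\ a\in[0,1]^m,\ \sum_\ell\rho_\ell a_\ell=\tau\Big\},\qquad \kappa(\boldsymbol\rho)=\int_0^1\frac{\mathrm d\tau}{\sqrt{\phi(\tau)}}.$$

**Theorem 3 (Exact constant).** *Fix $m$ and positive proportions $\boldsymbol\rho$, and let $\pi_k=1/g$ for all $k$. Suppose that $n\to\infty$, $d/\log n\to\infty$, $n\ge2g\log g$ and*
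$$g\Big/\sqrt{d/(8\log n)}\longrightarrow\gamma\in(0,\infty].$$

1. *If $\gamma<\kappa(\boldsymbol\rho)$, then for suitable matrices $\boldsymbol\alpha$, some marginal procedure recovers the rows with probability tending to one.*
2. *If $\gamma>\kappa(\boldsymbol\rho)$, then for all matrices $\boldsymbol\alpha$ and all marginal procedures, this probability tends to zero.*

*Moreover, if $h_1,h_2,\dots$ are the gaps between consecutive distinct subset sums of $\boldsymbol\rho$, then*
$$\sqrt8\,\sum_r\sqrt{h_r}\ \le\ \kappa(\boldsymbol\rho)\ \le\ \pi\sum_r\sqrt{h_r}.\tag{2}$$

The proof is in Appendix C. In this setting, $\kappa(\boldsymbol\rho)$ is exactly the factor by which (1) can be improved.

Equal column proportions give $\kappa=\pi\sqrt m$; for $m=1$ this is the familiar arcsine length of the binomial family. Proportions $\rho_\ell\propto2^\ell$ give $\kappa\ge\sqrt{8(2^m-1)}$. By the Cauchy–Schwarz inequality, no choice gives more than $\pi\sqrt{2^m-1}$.

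## 6 Conclusion and discussion

Methods based on the marginals are not confined to models with few blocks. With very contrasted blocks and column classes of very different sizes, the number of row classes they can separate grows exponentially with $m$, until empty classes or ties appear. In terms of the largest number of blocks, LG is optimal among these methods up to constants.

The positive results concern the most favourable parameters, with thresholds chosen for them. They do not say that a typical model with so many blocks can be recovered. The lower bounds hold for all matrices $\boldsymbol\alpha$, so outside (S) exact recovery requires more than the marginals.

Two questions remain open. The constants in the exponents of Theorem 1 do not match. Also, the procedure of Theorem 3 uses unequally spaced cut points computed from $\boldsymbol\rho$, and we have not determined the best constant for LG with a single threshold.

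## A Proof of Theorem 1

In all the appendices, we use $1-x\ge e^{-3x}$ for $0\le x\le5/6$.

### A.1 Ties in a sum of random binary vectors

The pigeonhole principle gives two coordinates that are nearly tied. We turn this into an exact tie by resampling a few vectors. The right number of vectors depends on the pair, and Doob's maximal inequality handles all these numbers at once.

**Proposition 1.** *Let $h\ge5$, let $Y^1,\dots,Y^d$ be i.i.d. in $\{0,1\}^h$, and put $N=\sum_jY^j$. Suppose that $\mathbb EN_k\le D$ for all $k$. Then the event $B$ that two coordinates of $N$ are equal has probability at least $ce^{-CD/h}$.*

*Proof.* We may assume that $\mathbb P(B)\le1/4$. For a pair $e=(k,k')$ of distinct indices, put
$$p_e=\mathbb P(Y^1_k\ne Y^1_{k'}),\quad s_e=dp_e,\quad H_e=\#\{j:Y^j_k\ne Y^j_{k'}\},\quad \Delta_e=N_k-N_{k'}.$$
Call $e$ *admissible* if $p_e\le2/3$. Three bits disagree in at most two of their three pairs, so any three indices contain an admissible pair.

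Let $J=\lceil A(1+D/h)\rceil$, where $A\ge80$ is a large absolute constant. If an admissible pair has $s_e\le20J$, then $\mathbb P(B)\ge(1-p_e)^d\ge e^{-60J}$ and we are done. Assume from now on that all admissible pairs have $s_e>20J$.

*Step 1: few indices are close to a given one.* Fix $k$ and $s\ge1$. If $s_{(k,k')}\le s$, Markov's inequality gives
$$\mathbb P\big(|\Delta_{(k,k')}|\le4s,\ B^c\big)\ge1/2.$$
On $B^c$, at most $8s$ indices $k'\ne k$ satisfy $|\Delta_{(k,k')}|\le4s$. Taking expectations shows that at most $16s$ indices $k'$ have $s_{(k,k')}\le s$.

*Step 2: a regular near-tie exists.* Call $e$ *regular* if $|H_e-s_e|\le s_e/8$ and $|\Delta_e-\mathbb E\Delta_e|\le s_e/8$. By Bernstein's inequality, this fails with probability at most $4e^{-cs_e}$. By Step 1, a given index belongs to an irregular admissible pair with probability at most
$$\sum_{r\ge0}C\,2^rJ\,e^{-c2^rJ}\le1/8,$$
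provided $A$ is large enough. Also $\mathbb P(N_k>8D)\le1/8$. Hence, with probability at least $1/2$, at least $h/2$ indices have neither defect.

Cut $[0,8D]$ into $\lfloor h/5\rfloor$ equal intervals, each of length at most $80D/h\le J$. Three of these indices have their counts in the same interval. Therefore the event
$$G=\{\text{some admissible regular pair has }|\Delta_e|\le J\}$$
has probability at least $1/2$.

*Step 3: resampling.* Let $M_t=\mathbb P(B\mid Y^1,\dots,Y^{d-t})$. The event $G$, and the first pair $e=(k,k')$ that realises it, depend only on the unordered sample. Condition on an unordered sample in $G$, so that its order is uniformly random. Put $t=\lceil J/p_e\rceil$. Then $J\le tp_e\le2J$ and $t\le d/10$.

The conditional probability that coordinates $k$ and $k'$ agree in each of the last $t$ vectors is at least
$$\Big(1-\frac{H_e}{d-t}\Big)^t\ge\Big(1-\frac54p_e\Big)^t\ge e^{-8J}.$$
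In that case, the two coordinates of $Y^1+\dots+Y^{d-t}$ differ by some $x$ with $|x|\le J$.

Regularity gives $|\mathbb E\Delta_e|\le J+s_e/8\le s_e/3$. So in a fresh vector, each of the differences $+1$ and $-1$ has probability at least $p_e/3$. Now $M_t$ is at least the probability that $t$ fresh vectors cancel $x$, whence
$$M_t\ge\binom t{|x|}\Big(\frac{p_e}3\Big)^{|x|}(1-p_e)^t\ge3^{-J}e^{-6J}\ge e^{-8J}.$$
We have shown that $\mathbb P(\max_tM_t\ge e^{-8J})\ge e^{-8J}/2$. The sequence $M_d,M_{d-1},\dots,M_0$ is a non-negative martingale with mean $\mathbb P(B)$. Doob's inequality gives $\mathbb P(B)\ge e^{-16J}/2$. ∎

### A.2 The lower bound

If $n\pi_{\min}\le5$, some class is empty with probability at least $e^{-15}$. Otherwise, Chebyshev's inequality gives $\mathbb P(n_k\le1)\le5/16$ for every $k$.

Generate the model as follows. Draw $w$, then an infinite list of conditionally independent rows for each class. Draw $z$ independently, and fill the matrix by taking rows from the lists in order.

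Choose $\lceil g/2\rceil$ classes with $d\tau_k\le D$. The first rows of their lists form a matrix with i.i.d. columns, independent of $z$, and Proposition 1 applies to it. If there is a tie, both classes of the first tied pair have at least two rows with probability at least $3/8$. Let $F$ be the event that two rows from distinct classes, neither a singleton, have equal sums. Then $\mathbb P(F)\ge ce^{-CD/g}$.

Given $(R,T)$, the law of $z$ is invariant under exchanging two rows with equal sums. So for each partition satisfying $F$, there is a different partition satisfying $F$ with the same conditional probability. Every marginal procedure therefore fails with probability at least $\mathbb P(F)/2$. ∎

### A.3 The upper bound

Write $\mu(\mathbf v)=\sum_\ell d_\ell v_\ell$ and $\nu_\ell=\sum_i\alpha_{z_i\ell}$. In the configuration of Section 3.2, the vector $\mathbf u_b$ maximises $\mu$ on $\mathcal V$, and $\mu(\mathbf u_s)-\mu(\mathbf u_{s-1})=d_s$. For $b<\ell<m$, the difference $\nu_\ell-\nu_{\ell+1}$ is the size of the row class $\mathbf u_\ell$.

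**Lemma 1 (Separation).** *The configuration satisfies (I), and the following hold.*

1. *Except with probability $Ce^{-cL}+me^{-d/(2m)}$, no column class is empty, $L/2\le d_1\le3L/2$, and $|\mu(\mathbf v)-\mu(\mathbf v')|\ge L/(2q)$ for all distinct $\mathbf v,\mathbf v'\in\mathcal V$.*
2. *If $b<m$, then except with probability $2(b+1)e^{-n/(32b^2)}$, we have $\nu_\ell-\nu_{\ell+1}\ge n/(2b)$ for all $\ell\le b$.*

*Proof.* For $\ell\le b$, the variable $\Gamma_\ell=d_\ell-\sum_{j<\ell}d_j$ is a sum of $d$ independent variables in $[-1,1]$. Its mean is $L(3/2)^{\ell-1}$ and its variance is at most $2^{\ell+1}L$. By Bernstein's inequality, it deviates by more than half its mean with probability at most $2\exp(-cL(9/8)^\ell)$. The probability that this happens for some $\ell$ is at most $Ce^{-cL}$. Each class $\ell>b$ has proportion at least $1/(2m)$, so it is empty with probability at most $e^{-d/(2m)}$.

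Suppose that none of these events occurs, and let $\ell$ be the last coordinate where $\mathbf v$ and $\mathbf v'$ differ. Then $|\mu(\mathbf v)-\mu(\mathbf v')|$ is at least $d_1/q$ if $\ell=1$, and at least $\Gamma_\ell\ge L/2$ otherwise. This proves the first claim.

For $\ell\le b<m$, the steps contribute at least $7/(8b)$ to $\xi_\ell-\xi_{\ell+1}$. Each pair $\{\mathbf v,\mathbf u_b-\mathbf v\}$ contributes a non-negative amount, and the unpaired class contributes at least $-\pi_0$. Hence $\xi_\ell-\xi_{\ell+1}\ge3/(4b)$. With the stated probability, Hoeffding's inequality gives $|\nu_\ell-n\xi_\ell|\le n/(8b)$ for all $\ell\le b+1$. This proves the second claim.

The same comparisons, with expected class sizes in place of actual ones, give (I). ∎

To finish the proof of Theorem 1, take $q=1$, $b=\lceil\log_2(3g)\rceil$, $m=b+1$, $L=d/2^{b+2}\ge d/(24g)$ and $\pi_0=1/(8g)$. Then $R_i=\mu_{z_i}$ and $T_j=\nu_{w_j}$. LG succeeds whenever the conclusions of Lemma 1 hold and no row class is empty. The only column class beyond $b$ is empty with probability at most $2^{-d}$. As $n\to\infty$, the failure probability is therefore at most $Ce^{-cL}+2^{-d}+o(1)$. ∎

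## B Proof of Theorem 2

### B.1 Consistency of LG

Take $\pi_0=16\log g/n$, which is at most $1/(8g)$ by (S.1). By Chernoff's bound, all row classes have at least $8\log g$ rows with probability at least $1-1/g$. By (S.1) and (S.2), we have $me^{-d/(2m)}\le e^{-d/(4m)}\to0$. In every case below, $L\to\infty$ and $b=O(\log n)$. So the conclusions of Lemma 1 hold with probability tending to one.

If $2^{m-1}\ge3g$, take $q=1$, $b=\lceil\log_2(3g)\rceil$ and $L=d/2^{b+2}$. As in Section A.3, the thresholds $1/(2d)$ and $1/(2n)$ recover both partitions.

Suppose now that $2^{m-1}<3g$. Then (S.3) gives $g^2\log g\le4K^22^md$.

- If $m\ge2$, take $b=m-1$, $q=\lceil3g/2^{b-1}\rceil\le24g/2^m$ and $L=400q^2\log g$. Then $2^{b+1}L\le921600K^2d\le d/2$. Also $d_m\ge d/4\ge L$ with probability tending to one.
- If $m=1$, take $b=1$, $q=3g$ and $L=d$. Then $L\ge400q^2\log g$.

*Rows.* In both cases, the $g$ centres $\mu_k$ are at least $L/(2q)$ apart. Given the labels, only the rows of ordinary classes are random, and only in $d_1\le3L/2$ cells. For such a row, Hoeffding's inequality gives
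$$\mathbb P\big(|R_i-\mu_{z_i}|>L/(10q)\mid z,w\big)\le2e^{-L/(75q^2)}\le2g^{-5}.$$
The expected number of these rows is at most $16g\log g$. So with probability tending to one, gaps within a class are at most $L/(5q)$ and gaps between classes are at least $3L/(10q)$. The threshold $S_g=L/(4qd)$ recovers the rows.

*Columns.* If $m=1$, take $S_m=1$. Otherwise $m=b+1$, and the centres $\nu_\ell$ are at least $n/(2b)$ apart. Given the labels, only $d_1=O(n^3)$ columns are random. Each of their sums deviates by more than $n/(10b)$ with probability at most $2e^{-n/(50b^2)}$. The threshold $S_m=1/(4b)$ recovers the columns.

*Parameters.* In all cases $\mathbb E\sum_k(n_k/n-\pi_k)^2\le1/n$, and similarly for $\boldsymbol\rho$. The average of a true block is exact when $\alpha_{k\ell}\in\{0,1\}$. There are at most $g$ other blocks, each with at least $1600\log^2g$ cells on the events above. By Hoeffding's inequality and a union bound, their averages converge uniformly. ∎

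### B.2 Necessity of (S.1) and (S.2)

Multinomial counts are negatively associated [9], so $\mathbb P(n_k\ge1\text{ for all }k)\le\prod_k\mathbb P(n_k\ge1)$. With convexity, this gives
$$\mathbb P(\text{no empty row class})\le\exp\Big(-\sum_k(1-\pi_k)^n\Big)\le\exp\big(-g(1-1/g)^n\big).\tag{3}$$
Recovery with probability tending to one thus forces
$$\sum_k(1-\pi_k)^n\to0,\qquad n\pi_{\min}\to\infty,\qquad g\log g\le3n\ \text{ eventually}.\tag{4}$$
The same argument gives $m\log m\le3d$, which proves (S.1). Theorem 1 with $D=d$ gives (S.2).

### B.3 The column sums carry little information about the rows

We write $H$ for entropy and $I$ for mutual information. We use Theorem 1 of Daskalakis and Papadimitriou [4]: the Poisson binomial laws with $N$ terms have an $\varepsilon$-cover in total variation of size $N^2+N(1/\varepsilon)^{O(\log^2(1/\varepsilon))}$. The decay in $1/u$ below follows the idea used for the maximal correlation of partial sums [6], which rests on the Efron–Stein decomposition [7].

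**Lemma 2 (Information bound).** *Let $a\in[0,1]^N$ be a random vector with finitely many values. Given $a$, consider an $N\times t$ matrix of independent cells, with law Bernoulli$(a_i)$ in row $i$. Its marginals satisfy $I((a,R);T)\le C\Lambda^3$, where $\Lambda=\log(4Nt)$.*

*Proof.* We have $I((a,R);T)=I(a;T)+I(R;T\mid a)$.

*First term.* Take a cover with $\varepsilon=1/(4t)$. Let $U=U(a)$ be an element of the cover within $\varepsilon$ of the law of $T_1$ given $a$. The column sums are i.i.d. given $a$, so
$$I(a;T)\le H(U)+t\,[H(T_1\mid U)-H(T_1\mid a)].$$
Here $H(U)\le C\Lambda^3$. The laws of $T_1$ given $U$ and given $a$ are within $2\varepsilon$ in total variation. By coupling and Fano's inequality, their entropies differ by at most $C\Lambda/t$.

*Second term.* Fix $a$, discard the rows with $a_i\in\{0,1\}$, and let $\sigma^2=\operatorname{Var}T_1$. Put $\widetilde T_j=T_j$ if $|T_j-\mathbb ET_j|\le2(1+\sigma)\Lambda$, and $\widetilde T_j=*$ otherwise. Bernstein's inequality gives $\mathbb P(\widetilde T_j=*)\le1/t$. Hence $H(T\mid\widetilde T)\le\Lambda$, and it suffices to bound $I(R;\widetilde T)$.

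Let $X^1,\dots,X^t$ be the columns and $S_u=X^1+\dots+X^u$. The chain rule and the independence of the columns give
$$I(R;\widetilde T)\le\sum_{u=1}^tI\big((R,X^{u+1},\dots,X^t);\widetilde T_u\big)=\sum_{u=1}^tI(S_u;\widetilde T_u).$$
The term $u=1$ is at most $\Lambda$. Every other term is at most the corresponding chi-square divergence
$$\chi_u=\sum_x\frac{\operatorname{Var}\mathbb P(\widetilde T_u=x\mid S_u)}{\mathbb P(\widetilde T_u=x)}.$$

Expand the indicators of $\{\widetilde T_u=x\}$ in the orthonormal basis $\zeta_A(X^u)$, where
$$\zeta_A(y)=\prod_{i\in A}\frac{y_i-a_i}{\sqrt{a_i(1-a_i)}}.$$
We have $\mathbb E[\zeta_A(X^u)\mid S_u]=\zeta_A(S_u/u)$, and these variables are orthogonal with squared norms $u^{-|A|}$. Therefore $\chi_u=\sum_{A\ne\emptyset}u^{-|A|}\omega_A$, with weights $\omega_A\ge0$ that do not depend on $u$. In particular, $\chi_u\le2\chi_2/u$ for $u\ge2$.

To bound $\chi_2$, resample each coordinate of $X^1$ independently with probability $1/2$. Let $T'$ be the new sum and $\widetilde T'$ its truncation. The same expansion gives
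$$1+\chi_2=\sum_x\mathbb P(\widetilde T'=x\mid\widetilde T_1=x).$$
Given $X^1$, the variable $T'$ is Poisson binomial with parameters $(X^1_i+a_i)/2$. By concavity, its variance is at least $\sigma^2/2$. The modulus of its characteristic function is then at most $\exp(-\sigma^2\sin^2(s/2))$, so by Fourier inversion its atoms are at most $C/(1+\sigma)$.

There are at most $C(1+\sigma)\Lambda$ values $x\ne*$, so $\chi_2\le C\Lambda$. Summing over $u$ gives $I(R;\widetilde T)\le C\Lambda^2$. ∎

Given $w$, define the *overlap* of two row classes $k$ and $k'$ as $\sum_x\min(P_k(x),P_{k'}(x))$.

**Proposition 2.** *Suppose that $n\pi_{\min}\to\infty$. Let $N\ge1$ (an integer) and $\beta>0$ be deterministic sequences. Suppose that, with probability tending to one, there are at least $4N/(n\pi_{\min})$ disjoint pairs of row classes with overlap at least $\beta$. Then every marginal procedure recovers the rows with probability at most*
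$$\frac{Cm\log^3(4Nd)}{N\beta}+o(1).$$

*Proof.* Fix $w$ and such a family of $M$ pairs. Call a pair *anchored* if one of its classes appears among the first $\lceil n/2\rceil$ rows. By Markov's inequality, at least $M/2$ pairs are anchored with probability tending to one.

Among the remaining rows, independently mark each row whose class $k$ belongs to an anchored pair, with probability $\pi_{\min}/\pi_k$. The number of marked rows is binomial, with mean at least $\lfloor n/2\rfloor M\pi_{\min}$. This mean tends to infinity and is at least $(2-o(1))N$. So with probability tending to one, there are at least $N$ marked rows. Call the first $N$ of them *hidden*.

Reveal $w$, the marks, the pair of each hidden row, and the labels and cells of all other rows. Conditionally, the hidden labels $z'$ are independent and uniform within their pairs. The marginals of the whole matrix are now determined by the marginals $(R',T')$ of the hidden submatrix. Since the pairs are anchored, the true partition determines $z'$. It remains to bound the probability of the event $E$ that a given function of $(R',T')$ equals $z'$.

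Split the hidden submatrix by column class. Let $(R^\ell,T^\ell)$ be the marginals of part $\ell$, and let $a^\ell=(\alpha_{z'_i\ell})_i$. Given $z'$ and all the $R^\ell$, the vectors $T^\ell$ are independent, and the law of $T^\ell$ depends only on $(a^\ell,R^\ell)$. By Lemma 2,
$$I((z',R');T')\le\sum_\ell I((a^\ell,R^\ell);T^\ell)\le Cm\log^3(4Nd).$$

Let $Q$ be the product of the laws of $(z',R')$ and $T'$. Under $Q$, only the row sums are informative, so $Q(E)\le(1-\beta/2)^N$. Data processing gives
$$I((z',R');T')\ge\mathbb P(E)\log(1/Q(E))-\log2,$$
and the result follows. ∎

### B.4 Counting the laws that do not overlap

**Lemma 3 (Local lower bound).** *Let $P$ be Poisson binomial with mean $\mu$ and variance $V\ge1$. If $x$ is an integer with $y=|x-\mu|\le V/2$, then*
$$P(x)\ge\frac1{8\sqrt V}\exp\Big(-\frac{y^2}{2(V-y)}\Big).$$

*Proof.* Let $\psi$ be the cumulant generating function. The tilted law $P^r(s)=e^{rs-\psi(r)}P(s)$ is Poisson binomial, with mean $\psi'(r)$ and variance $\psi''(r)$. Since $|\psi'''|\le\psi''$, its variance is a 1-Lipschitz function of its mean. The variance tends to zero as $r\to\pm\infty$, so the mean takes every value in $(\mu-V,\mu+V)$.

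Choose $r$ such that the mean is $x$. Then $P(x)=P^r(x)e^{-\psi^*(x)}$, where $\psi^*$ is the Legendre transform. Both $\psi^*$ and its derivative vanish at $\mu$. Its second derivative is at most $1/(V-y)$ between $\mu$ and $x$. Hence $\psi^*(x)\le y^2/(2(V-y))$.

By Darroch's theorem [3], if the mean of a Poisson binomial law is an integer, then it is a mode. The variance of $P^r$ is at most $3V/2$, so Chebyshev's inequality gives
$$P^r(x)\ge\frac{3/4}{4\sqrt{3V/2}+1}\ge\frac1{8\sqrt V}.\qquad∎$$

**Lemma 4 (Grouping).** *Fix $w$, $\lambda\ge4$ and $W>0$. The row classes with $V_k\le W$ can be split into at most*
$$2^m+C\sqrt{\min(2^md,\,4^mW)/\lambda}$$
*groups, so that any two classes in the same group have overlap at least $e^{-6\lambda}$.*

*Proof.* Round each $\alpha_{k\ell}$ to a nearest $\bar\alpha_{k\ell}\in\{0,1\}$, and put $s_k=\sum_\ell d_\ell\bar\alpha_{k\ell}$. This takes at most $2^m$ values. Since $\sum_\ell d_\ell|\alpha_{k\ell}-\bar\alpha_{k\ell}|\le2V_k$, we have
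$$|\mu_k-s_k|\le2V_k,\qquad P_k(s_k)\ge e^{-6V_k}.$$
Group the classes with $V_k<\lambda$ according to $s_k$. This gives at most $2^m$ groups with the required overlap.

For $v=\lambda,2\lambda,4\lambda,\dots$, cut the line into intervals of length $\sqrt{v\lambda}/2\le v/2$. Group the classes with $V_k\in[v,2v)$ according to the interval containing $\mu_k$. That interval contains at least $\sqrt{v\lambda}/4$ integers. By Lemma 3, each has probability at least $e^{-\lambda/4}/(8\sqrt{2v})$ under every law of the group. So the overlap is again at least $e^{-6\lambda}$.

At scale $v$, the means lie in $[0,d]$ and within $4v$ of one of $2^m$ points. The number of groups is thus at most $C\min(2^mv,d)/\sqrt{v\lambda}$. Summing the two geometric series over $v\le\min(W,d)$ gives the result. ∎

### B.5 Necessity of (S.3)

Suppose that (S.3) fails along a subsequence, for a large absolute constant $K$. Then $m\le\log_2g$ and $d\le g^2\log g$.

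For every $w$, Lemma 4 with $W=d$ and $\lambda=(\log g)/12$ gives at most $g/2$ groups. Pairing the classes within groups yields at least $g/4$ disjoint pairs with overlap at least $g^{-1/2}$.

By (4), Proposition 2 applies with $N=g$ and $\beta=g^{-1/2}$. The probability of recovery is at most $Cg^{-1/2}\log^4g+o(1)$, which is a contradiction. ∎

## C Proof of Theorem 3

**The function $\phi$.** A concave function on a polytope attains its minimum at a vertex. Here a vertex has at most one fractional coordinate. Therefore
$$\phi(\tau)=\min\frac{(\tau-s)(s'-\tau)}{s'-s},$$
where the minimum is over $s\le\tau\le s'$ of the form $s=\sum_{j\in A}\rho_j$ and $s'=s+\rho_\ell$, with $\ell\notin A$.

Let $u<\tau<u'$, where $u$ and $u'$ are consecutive subset sums. Every such pair has $s\le u$ and $s'\ge u'$. Some pair has $s=u$, and some pair has $s'=u'$. Hence
$$\frac{(\tau-u)(u'-\tau)}{u'-u}\le\phi(\tau)\le\min(\tau-u,\,u'-\tau).$$
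Integration gives (2). For equal proportions, the left inequality is an equality. On $(u,u')$, the function $\phi$ is a minimum of finitely many parabolas, and it tends to zero at both ends. So $\phi$ is continuous on $[0,1]$.

Put $\delta=\sqrt{8\log n/d}$, so that $\delta\to0$ and $g\delta\to\gamma$. With probability tending to one, $\sum_\ell|d_\ell/d-\rho_\ell|\le\delta(\log n)^{-1/4}$. We fix such a $w$. Then, uniformly in $k$ and $\boldsymbol\alpha$,
$$\mu_k/d=\tau_k+o(\delta),\qquad V_k/d=\sum_\ell\rho_\ell\alpha_{k\ell}(1-\alpha_{k\ell})+o(1).\tag{5}$$

**Recovery when $\gamma<\kappa$.** Choose $\eta>0$ such that $\kappa_\eta=\int_0^1(\phi+\eta)^{-1/2}$ exceeds $\gamma$. Cut $[0,1]$ into $g$ intervals that contribute equally to this integral. Let $\tau_k$ be the midpoint of interval $k$, and let row $k$ of $\boldsymbol\alpha$ attain $\phi(\tau_k)$. The procedure assigns row $i$ to the interval containing $R_i/d$.

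By uniform continuity and (5), a row of class $k$ is misplaced only if
$$|R_i-\mu_k|\ge(1+o(1))\,\frac{\kappa_\eta}\gamma\,\frac{d\delta}2\sqrt{\phi(\tau_k)+\eta}.$$
The right side is $o(d)$, and eventually $V_k\le d(\phi(\tau_k)+\eta)$. Bernstein's inequality bounds the probability of this event by $n^{-(\kappa_\eta/\gamma)^2+o(1)}=o(1/n)$. Finally, some class is empty with probability at most $ge^{-n/g}\le1/g\to0$.

**Impossibility when $\gamma>\kappa$.** Fix a small $\varepsilon\in(0,1/2)$ and put $\beta=n^{-1+\varepsilon}$. Take a maximal family of disjoint pairs of classes with overlap at least $\beta$. Let $\mathcal K$ be the set of unpaired classes. Any two of them have overlap less than $\beta$.

By Lemma 4 with $\lambda=(\log n)/12$ and $W=\varepsilon d$, at most $2^m+C2^m\sqrt\varepsilon/\delta$ classes of $\mathcal K$ have $V_k\le\varepsilon d$.

For each other class of $\mathcal K$, let
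$$I_k=[\mu_k-y_k,\ \mu_k+y_k],\qquad y_k=(1-\varepsilon)\sqrt{2V_k\log n}.$$
These intervals lie in $[0,d]$, because $y_k=o(V_k)$ and $V_k\le\min(\mu_k,d-\mu_k)$.

Suppose that two of them share a point. By Lemma 3, every integer within $\sqrt d$ of that point has probability at least $d^{-1/2}n^{-(1-\varepsilon)^2+o(1)}$ under both laws. For large $n$, the overlap then exceeds $\beta$, which is impossible. So the intervals are disjoint.

By (5) and uniform continuity, $\phi\le(1+o(1))V_k/d$ on $I_k/d$. Hence
$$\int_{I_k/d}\phi^{-1/2}\ge(1-o(1))\,\frac{2y_k}{\sqrt{dV_k}}=(1-\varepsilon-o(1))\,\delta.$$
Adding the two counts gives
$$|\mathcal K|\,\delta\le\frac{\kappa}{1-\varepsilon}+C2^m\sqrt\varepsilon+o(1).$$
Since $\gamma>\kappa$, for small enough $\varepsilon$ we eventually have $|\mathcal K|\le(1-2\varepsilon)g$. The family thus contains at least $\varepsilon g$ pairs.

We have $n\pi_{\min}=n/g\to\infty$ and $d=O(g^2\log n)=O(n^3)$. Proposition 2 with $N=\lfloor\varepsilon n/4\rfloor$ bounds the probability of recovery by $O(n^{-\varepsilon}\log^3n)+o(1)$. ∎

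## D Proof of Corollary 1

A class with $n\pi_k<(\log g)/6$ contributes at least $g^{-1/2}$ to the sum in (4). So eventually there are at most $\sqrt g$ such classes.

1. Let $D$ be the $\lceil g/2\rceil$-th smallest of the numbers $d\tau_k$. Theorem 1 forces $D/g\to\infty$, and
$$\mathcal N=\sum_kn\pi_k\,d\tau_k\ge(g/2-\sqrt g)\,D\,(\log g)/6.$$
2. Apply Theorem 2 with $n=\lceil1400\,g\log g\rceil$, $d=\lceil g\sqrt\omega\rceil$ and $m=\lceil\log_2(1400\,g)\rceil$. Eventually $\mathcal N\le nd\le\omega g^2\log g$.
3. The bound on small classes holds for the columns too. So all but $O(g^{3/2})$ of the $g(g-1)/2$ blocks with $\ell<k$ have expected size at least $c\log^2g$. Each of their cells is non-zero with probability at least $1/2$. ∎
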